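# A sharp threshold for a viscosity gradient-projection scheme that leaves its constraint set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yazdi's scheme for generalized equilibrium and constrained convex minimization problems over-relaxes the gradient-projection step by an amount of order $s_n\to0$. It can therefore evaluate the operator $A$ of the equilibrium problem outside the constraint set $C$. We study the scheme when $A$ is inverse strongly monotone on $C$ and merely $K$-Lipschitzian on the whole space. Let the resolvent parameter $r$ be constant, let $\{s_n\}$ be nonincreasing, and suppose that the viscosity coefficients $\alpha_n$ satisfy the usual conditions and that $s_n/\alpha_n$ and $s_n^2/\alpha_n$ have limits in $[0,\infty]$. We prove that strong convergence, for all problems and all starting indices and points, is equivalent to $s_n^2/\alpha_n\to0$ when $rK<1$, and to $s_n/\alpha_n\to0$ when $rK>1$. Sufficiency holds for more general parameters.

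## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$. An operator $A$ is *$\alpha$-inverse strongly monotone ($\alpha$-ism) on $C$* if
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2\qquad(x,y\in C).$$
Given $\phi:C\times C\to\mathbb R$, the solution set of the generalized equilibrium problem is
$$EP=\{z\in C:\ \phi(z,y)+\langle Az,y-z\rangle\ge0\text{ for every }y\in C\}.$$
Given a convex function $g$ with $L$-Lipschitzian gradient, $U$ stands for the set of its minimizers over $C$. The task is to find a point of $U\cap EP$.

In 2011, Xu [11] analysed the gradient-projection algorithm through the decomposition
$$P_C(I-\lambda_n\nabla g)=s_nI+(1-s_n)T_n,\qquad s_n=\frac{2-\lambda_nL}{4},\quad 0<\lambda_n<\frac2L,\tag{1.1}$$
in which $P_C$ is the metric projection and $T_n$ is nonexpansive. In 2012, Tian and Liu [9] combined $T_n$ with viscosity approximation to find a point of $U\cap EP$ when $A=0$.

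In 2020, Yazdi [12] admitted an operator $A$ that is $\alpha$-ism on $C$ and considered the scheme
$$\begin{cases}\phi(u_n,y)+\langle Ax_n,y-u_n\rangle+\dfrac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad(y\in C),\\[4pt] x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T_nu_n,\end{cases}\tag{1.2}$$
where $u_n\in C$ and $f$ is a contraction with values in $C$. Theorem 3.3 of [12] asserts strong convergence to the point $q=P_{U\cap EP}f(q)$. It assumes $s_n\to0$, but no relation between $s_n$ and $\alpha_n$.

However, $T_n$ need not map $C$ into $C$. If $C=[0,\infty)$, $g(x)=x^2/2$, $L=1$ and $s_n\le1/4$, then $T_nu=-s_nu/(1-s_n)$ on $C$. So (1.2) needs values of $A$ outside $C$, and the proof in [12] uses inverse strong monotonicity at those points. This is harmless if $A$ is $\alpha$-ism on all of $H$, and the issue does not arise in [9]. But an operator is often given by a formula that makes sense everywhere and is monotone only on the feasible set. Since the excursions from $C$ have size $O(s_n)$ along bounded orbits, it is natural to ask:

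*Does (1.2) converge if $A$ is $\alpha$-ism on $C$ and only $K$-Lipschitzian on $H$?*

The closest earlier results known to us concern inexact iterations. In 2002, Xu [10] allowed summable errors in a Halpern-type proximal method. Errors bounded by $\eta_n$ times the current displacement were treated by Han and He [6] for the proximal point algorithm, under $\sum\eta_n^2<\infty$. Tian and Wang [8] treated its Halpern version, under $\sum\eta_n^2<\infty$ or $\eta_n^2/\alpha_n\to0$. These quadratic criteria depend on firm nonexpansiveness. In (1.1) the corresponding margin is only $2s_n$, which vanishes as fast as the excursion does. The same reasoning therefore leads to a condition on $s_n$ and not on $s_n^2$.

In this paper we show that both conditions occur, and that the number $rK$ decides between them. For example, let $r_n=r<2\alpha$, $\alpha_n=n^{-a}$ with $0<a\le1$, and $s_n=n^{-b}/4$ with $b>0$. Then (1.2) converges to $q$ for all problems, starting indices and starting points exactly when
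$$b>a/2\quad\text{if }0<rK<1,\qquad\qquad b>a\quad\text{if }rK>1.$$
In particular, under this reading the assumptions of [12] are insufficient for every $K>0$, already in $\mathbb R^3$. We do not settle the borderline case $rK=1$.

The main step is the sufficiency of the quadratic condition for $rK<1$. We use the fact that $\nabla g$ is a gradient to show that the only weakly damped motion is an oscillation of period two. Each step reduces its amplitude by a fraction $4s_n$, to first order, and the excursions restore at most a fraction $2(1+rK)s_n$.

## 2. Preliminaries

The bifunction $\phi$ is always assumed to have the following properties, for all $x,y,z\in C$:

- $(A_1)$ $\phi(x,x)=0$;
- $(A_2)$ $\phi(x,y)+\phi(y,x)\le0$;
- $(A_3)$ $\limsup_{t\downarrow0}\phi(x+t(z-x),y)\le\phi(x,y)$;
- $(A_4)$ $\phi(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** ([2, 3]). *For $r>0$ and $x\in H$, exactly one point $z=Q_rx\in C$ satisfies $\phi(z,y)+r^{-1}\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The mapping $Q_r$ is firmly nonexpansive.*

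The next facts are standard; see [4, 7] for the constant in (a).

**Lemma 2.2.** *Let $A$ be $\alpha$-ism on $C$, let $S^r=Q_r(I-rA)$, and let $x,y\in C$. The fixed point set of $S^r$ is $EP$, and:*

(a) *if $0<r\le2\alpha$, then*
$$\|S^rx-S^ry\|^2\le\|x-y\|^2-\Big(1-\frac r{2\alpha}\Big)\|(x-S^rx)-(y-S^ry)\|^2;$$

(b) *if $r,r'>0$, then $\|S^{r'}x-S^rx\|\le|r'/r-1|\,\|x-S^rx\|$.*

**Proof.** The first assertion follows from the definitions. Put $d=(x-S^rx)-(y-S^ry)$ and $w=r(Ax-Ay)$. By Lemma 2.1 and inverse strong monotonicity,
$$\|S^rx-S^ry\|^2\le\|x-y\|^2-(2\alpha/r-1)\|w\|^2-\|d-w\|^2.$$
Maximizing the right side over $w$ gives (a). For (b), test the inequalities defining $u=S^rx$ and $u'=S^{r'}x$ at $u'$ and $u$, respectively, and add them. By $(A_2)$, $\|u'-u\|^2\le(r'/r-1)\langle u'-u,u-x\rangle$. ∎

**Lemma 2.3** ([1, Theorem 18.15]). *If $g:H\to\mathbb R$ is convex and $\nabla g$ is $L$-Lipschitzian, $L>0$, then*
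$$g(y)\ge g(x)+\langle\nabla g(x),y-x\rangle+\frac1{2L}\|\nabla g(y)-\nabla g(x)\|^2\qquad(x,y\in H).$$

In particular, $\nabla g$ is $1/L$-ism. Hence Lemma 2.2, with $\phi=0$, also applies to $P_C(I-\lambda\nabla g)$, whose fixed point set is $U$. For $\lambda=\lambda_n$, the constant in (a) equals $2s_n$.

**Lemma 2.4** ([5]). *If $T:C\to C$ is nonexpansive, $z_n\in C$, $z_n\rightharpoonup z$ and $z_n-Tz_n\to0$, then $Tz=z$.*

**Definition 2.5.** Fix $\{\alpha_n\}\subset[0,1]$ with $\sum\alpha_n=\infty$. A nonnegative sequence $\{\varepsilon_n\}$ is *negligible* if for every $\eta>0$ there is $m$ such that
$$\sum_{n=i}^j\varepsilon_n\le\eta\Big(1+\sum_{n=i}^j\alpha_n\Big)\qquad(j\ge i\ge m).$$

Summable sequences and sequences that are $o(\alpha_n)$ are negligible. Negligible sequences tend to zero. The class is closed under sums, positive multiples and shifts of the index.

We need the following variant of the recursion lemma in [10].

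**Lemma 2.6.** *Let $\gamma_n\in[0,1]$ and $a_n,\varepsilon_n,M,\delta\ge0$. Suppose that*
$$a_{n+1}\le(1-\gamma_n)a_n+\gamma_nM+\varepsilon_n\qquad(m\le n\le N)$$
*and that $\sum_{n=i}^j\varepsilon_n\le\delta(1+\sum_{n=i}^j\gamma_n)$ for $m\le i\le j\le N$. Then*
$$a_{N+1}\le a_m\prod_{n=m}^N(1-\gamma_n)+M+2\delta.$$
*In particular, if the recursion holds for all large $n$, with $\gamma_n=c\alpha_n$, $0<c\le1$, and $\{\varepsilon_n\}$ negligible, then $\limsup a_n\le M$.*

**Proof.** Let $\beta_m=0$ and $\beta_{n+1}=\max\{0,\beta_n+\varepsilon_n-\delta\gamma_n\}$. Each $\beta_n$ is zero or a sum of consecutive terms $\varepsilon_l-\delta\gamma_l$, so $0\le\beta_n\le\delta$. Moreover,
$$a_{n+1}-\beta_{n+1}\le(1-\gamma_n)(a_n-\beta_n)+\gamma_n(M+\delta).$$
Iteration gives the bound. For the last assertion, let $N\to\infty$ and note that $\delta$ can be made arbitrarily small by increasing $m$. ∎

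## 3. Main result

Our hypotheses on the data are as follows.

**(D)** The bifunction $\phi$ satisfies $(A_1)$–$(A_4)$. The function $g:H\to\mathbb R$ is convex with $L$-Lipschitzian gradient, $L>0$. The operator $A:H\to H$ is $K$-Lipschitzian on $H$ and $\alpha$-ism on $C$. The mapping $f:H\to C$ is $k$-Lipschitzian with $0\le k<1$. Finally, $U\cap EP\ne\emptyset$.

A contraction of $C$ into itself can be extended as required by composing it with $P_C$. The set $U\cap EP$ is closed and convex, and $q$ denotes the unique fixed point of $P_{U\cap EP}f$.

Our hypotheses on the parameters are:

- $(B_1)$ $\alpha_n\in[0,1]$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- $(B_2)$ $0<\underline r\le r_n\le\bar r<2\alpha$, $s_n\in(0,1/2)$ and $s_n\to0$;
- $(B_3)$ the sequence $\delta_n=|\alpha_{n+1}-\alpha_n|+|r_{n+1}-r_n|+|s_{n+1}-s_n|$ is negligible.

They follow from the assumptions of [12, Theorem 3.3], under any of the alternatives $(H_1)$–$(H_3)$ listed there. We write
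$$P_n=P_C(I-\lambda_n\nabla g),\qquad P=P_C\big(I-\tfrac2L\nabla g\big),\qquad S_n=Q_{r_n}(I-r_nA),$$
$$\Phi_n=\alpha_nf+(1-\alpha_n)P_nS_n,\qquad\gamma_n=(1-k)\alpha_n,\qquad\sigma_n=\frac{s_n}{1-s_n},$$
$$\kappa=\bar rK,\qquad c_0=1-\frac{\bar r}{2\alpha},\qquad M_0=\frac{\|f(q)-q\|}{1-k}.$$
Thus $u_n=S_nx_n$ and $T_n=P_n+\sigma_n(P_n-I)$.

Both $S_n$ and $\Phi_n$ map $H$ into $C$ and are $(1+\kappa)$-Lipschitzian. On $C$, the mapping $S_n$ is nonexpansive and $\Phi_n$ is $(1-\gamma_n)$-Lipschitzian. Also, $\Phi_nq-q=\alpha_n(f(q)-q)$.

All estimates below are for large $n$, so that $s_n\le1/4$. Constants implied by $O(\cdot)$ do not depend on any index. Lemma 2.2(b) gives
$$\|\Phi_{n+1}z-\Phi_nz\|=O\big(\delta_n(1+\|z-q\|)\big)\quad\text{uniformly for }z\in C.\tag{3.1}$$

We begin with two lemmas. The first says that $P$ is almost an involution wherever it almost preserves distances. Put
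$$D(x,y)=\|x-y\|^2-\|Px-Py\|^2\ge0.$$

**Lemma 3.1.** *Under (D), for all $x,y\in C$,*
$$\|x-Py\|\le\|y-Px\|+2\sqrt{D(x,q)}+\sqrt{D(y,q)}+\sqrt{D(x,y)}.$$

**Proof.** Let $Gx=(\nabla g(x)-\nabla g(q))/L$ and $R=I-2G$. Then $Rq=q$, and
$$E(x,y):=\|x-y\|^2-\|Rx-Ry\|^2=4\langle Gx-Gy,x-y\rangle-4\|Gx-Gy\|^2\ge0.$$
Adding the inequalities of Lemma 2.3 for the pairs $(x,q)$, $(y,x)$ and $(q,y)$, we get
$$J:=\langle Gx,x-q\rangle+\langle Gy,y-x\rangle-\tfrac12\big(\|Gx\|^2+\|Gy\|^2+\|Gx-Gy\|^2\big)\ge0.$$
Expansion of the squares shows that
$$\|x-Ry\|^2=\|y-Rx\|^2+2E(x,q)+E(x,y)-8J.$$
Consequently,
$$\|x-Py\|\le\|y-Px\|+\|Px-Rx\|+\sqrt{2E(x,q)}+\sqrt{E(x,y)}+\|Py-Ry\|.$$
With $c=(2/L)\nabla g(q)$ we have $Px=P_C(Rx-c)$ and $q=P_C(q-c)$. Firm nonexpansiveness of $P_C$ yields
$$E(x,q)+\|Px-Rx\|^2\le D(x,q),$$
and likewise for $y$. Also $E(x,y)\le D(x,y)$. The claim follows by the Cauchy–Schwarz inequality. ∎

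The second lemma is the usual viscosity argument, as in [9, 12], for a sequence that stays in $C$.

**Lemma 3.2.** *Assume (D) and $(B_1)$–$(B_3)$. If $z_n\in C$, $z_{n+1}=\Phi_nz_n+e_n$ and $\{\|e_n\|\}$ is negligible, then $z_n\to q$.*

**Proof.** Put $a_n=\|z_n-q\|$ and $v_n=\|z_{n+1}-z_n\|$. We have
$$a_{n+1}\le(1-\gamma_n)a_n+\gamma_nM_0+\|e_n\|,\tag{3.2}$$
so $\{z_n\}$ is bounded by Lemma 2.6. By (3.1),
$$v_{n+1}\le(1-\gamma_n)v_n+O(\delta_n)+\|e_n\|+\|e_{n+1}\|.$$
Hence $v_n\to0$, and therefore $z_n-P_nS_nz_n\to0$. Lemma 2.2(a) gives
$$c_0\|z_n-S_nz_n\|^2\le\|z_n-q\|^2-\|P_nS_nz_n-q\|^2\to0.$$
It follows that $z_n-P_nz_n\to0$ as well. By Lemma 2.2(b), $z_n-Pz_n\to0$ and $z_n-S^{\bar r}z_n\to0$. Thus every weak cluster point of $\{z_n\}$ lies in $U\cap EP$, by Lemma 2.4, and
$$\limsup_n\langle f(q)-q,z_n-q\rangle\le0.$$
Finally,
$$a_{n+1}^2\le(1-\gamma_n)a_n^2+2\alpha_n\langle f(q)-q,\Phi_nz_n-q\rangle+O(\|e_n\|).$$
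Since $\Phi_nz_n-z_n\to0$, the positive part of the middle term is $o(\alpha_n)$. Lemma 2.6 gives $a_n\to0$. ∎

**Theorem 3.3.** *Assume (D) and $(B_1)$–$(B_3)$. Suppose that one of the following holds:*

(I) *$\{s_n\}$ is negligible;*

(II) *$\bar rK<1$ and $\{s_n^2\}$ is negligible.*

*Then, for any starting index and any starting point in $C$, the sequences $\{x_n\}$ and $\{u_n\}$ of (1.2) converge strongly to $q$.*

**Proof.** Define
$$z_{n+1}=\Phi_nx_n\in C,\qquad e_n=\Phi_nx_n-\Phi_nz_n.$$
Then $z_{n+1}=\Phi_nz_n+e_n$, and
$$\|e_n\|\le(1+\kappa)\|x_n-z_n\|,\qquad x_{n+1}-z_{n+1}=(1-\alpha_n)\sigma_n(P_nu_n-u_n).\tag{3.3}$$
We keep the notation $a_n,v_n$ of Lemma 3.2; inequality (3.2) is still valid.

Let $B_n=1+\max_{j\le n}\|x_j-q\|$. The Lipschitz bounds give $B_{n+1}=O(B_n)$. Hence all iterates with index at most $n+2$ lie within $O(B_n)$ of $q$, and
$$\|x_{n+1}-z_{n+1}\|=O(s_nB_n).\tag{3.4}$$
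It suffices to prove that $\{B_n\}$ is bounded and $\{\|e_n\|\}$ is negligible. Indeed, Lemma 3.2 and (3.4) then give $x_n\to q$, and $\|u_n-q\|\le(1+\kappa)\|x_n-q\|$.

**Step 1.** *A criterion for boundedness, and case (I).* Suppose that some numbers $V_n\ge a_n$ satisfy
$$V_{n+1}\le(1-\gamma_n)V_n+\gamma_nM_0+\varepsilon_n,$$
where $\varepsilon_n\ge0$. Suppose also that for every $\eta>0$ there is $m$ with
$$\sum_{n=i}^j\varepsilon_n\le\eta B_j\Big(1+\sum_{n=i}^j\gamma_n\Big)\qquad(j\ge i\ge m).\tag{3.5}$$
Take $\eta=1/8$. Lemma 2.6, with $\delta=B_N/8$, gives $a_{N+1}\le V_m+M_0+B_N/4$. By (3.4),
$$B_{N+1}\le\max\{B_N,\ 1+V_m+M_0+B_N/2\}$$
for large $N$. Thus $\{B_n\}$ is bounded.

In case (I) the criterion applies with $V_n=a_n$ and $\varepsilon_n=\|e_n\|=O(s_{n-1}B_n)$. Once $\{B_n\}$ is bounded, $\{\|e_n\|\}$ is negligible, and this case is proved. From now on we assume (II).

**Step 2.** *An estimate of the errors.* Put $p_n=S_nz_n$, $p_n'=S_nz_{n+1}$ and
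$$\omega_n=\|z_n-p_n\|+\|z_{n+1}-p_n'\|+\|z_{n+2}-z_n\|.$$
This quantity vanishes for an oscillation of period two inside $EP$. Define also
$$\mu_n=\sum_{l=n-2}^n(\delta_l+s_l^2+\alpha_l^2),\qquad\zeta_n=s_n(\omega_{n-1}+\omega_n)+\mu_nB_n,\qquad\rho_n=s_nv_n+\alpha_nB_n+\zeta_n.$$
The sequence $\{\mu_n\}$ is negligible, and
$$\rho_n=O(B_n),\qquad s_n\rho_n=O(\zeta_n).\tag{3.6}$$
Passing from $P_nu_n$ to $u_n$ through the points $z_{n+1}$, $z_n$ and $p_n$, we find
$$\|P_nu_n-u_n\|\le v_n+\|z_n-p_n\|+O\big((\alpha_n+s_{n-1})B_n\big).$$
Insert this into (3.3), at the indices $n$ and $n-1$. Since $\sigma_n=s_n+O(s_n^2)$, $|s_n-s_{n-1}|\le\mu_n$ and
$$v_{n-1}+\|z_{n-1}-p_{n-1}\|\le v_n+\omega_{n-1},$$
we obtain
$$\max\{\|e_n\|,\|e_{n+1}\|\}\le(1+\kappa)s_nv_n+O(\zeta_n).\tag{3.7}$$
Together with (3.1), this gives
$$\|z_{n+1}-P_np_n\|+\|z_{n+2}-P_np_n'\|=O(\rho_n).\tag{3.8}$$

**Step 3.** *We claim that*
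$$v_{n+1}\le(1-\gamma_n)v_n-2(1-\kappa)s_nv_n+O(\zeta_n).\tag{3.9}$$
Let $\Delta_n=\|(p_n'-P_np_n')-(p_n-P_np_n)\|$. Compare the vector inside this norm with $2(z_{n+1}-z_n)-(z_{n+2}-z_n)$. By (3.8),
$$\Delta_n\ge2v_n-\omega_n-O(\rho_n).$$
By Lemma 2.2(a), $\|P_np_n'-P_np_n\|^2\le v_n^2-2s_n\Delta_n^2$. If $v_n>0$, it follows that
$$\|P_np_n'-P_np_n\|\le v_n-\frac{s_n\Delta_n^2}{v_n}\le v_n-4s_n(\Delta_n-v_n).$$
The final bound also holds when $v_n=0$, because then $\Delta_n=0$. Hence, by (3.6),
$$\|P_np_n'-P_np_n\|\le(1-4s_n)v_n+O(\zeta_n).$$
On the other hand, (3.1) gives
$$v_{n+1}\le\alpha_nkv_n+(1-\alpha_n)\|P_np_n'-P_np_n\|+\|e_n\|+\|e_{n+1}\|+O(\delta_nB_n).$$
Now (3.9) follows from (3.7) and $\alpha_ns_nv_n=O(\mu_nB_n)$.

**Step 4.** *We claim that there is a constant $c_1>0$ such that, with $\Psi_n=a_n^2+a_{n+1}^2+v_n^2$,*
$$c_1\omega_n^2\le\Psi_n-\Psi_{n+1}+O(B_n\rho_n).\tag{3.10}$$
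By (3.8), both $\|p_n-P_np_n\|$ and $\|p_n'-P_np_n'\|$ are at most $v_n+\omega_n+O(\rho_n)$. Lemma 2.2(b) gives $\|Px-P_nx\|\le4s_n\|x-P_nx\|$ on $C$. So we may replace $P_n$ by $P$ in (3.8):
$$\|z_{n+1}-Pp_n\|+\|z_{n+2}-Pp_n'\|=O(\rho_n).\tag{3.11}$$
Using (3.11), the definition of $D$, and Lemma 2.2(a) for $S_n$, we get
$$\begin{aligned}a_{n+1}^2&\le a_n^2-c_0\|z_n-p_n\|^2-D(p_n,q)+O(B_n\rho_n),\\ a_{n+2}^2&\le a_{n+1}^2-c_0\|z_{n+1}-p_n'\|^2-D(p_n',q)+O(B_n\rho_n),\\ v_{n+1}^2&\le v_n^2-D(p_n,p_n')+O(B_n\rho_n).\end{aligned}$$
Next, apply Lemma 3.1 with $x=p_n$ and $y=p_n'$. In view of (3.11),
$$\begin{aligned}\|z_{n+2}-z_n\|\le{}&\|z_n-p_n\|+\|z_{n+1}-p_n'\|\\&+2\sqrt{D(p_n,q)}+\sqrt{D(p_n',q)}+\sqrt{D(p_n,p_n')}+O(\rho_n).\end{aligned}$$
Thus $\omega_n^2$ is at most a constant times the sum of $\rho_n^2$ and the five terms subtracted above. Adding the three inequalities and using $\rho_n^2=O(B_n\rho_n)$ proves (3.10).

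**Step 5.** *We claim that (3.5) holds for $\varepsilon_n=\zeta_n$.* Fix $i\le j$ with $i$ large, and let all sums run over $i\le n\le j$. Put
$$B=B_j,\qquad\Lambda=1+\sum\gamma_n,\qquad Z=\sum\zeta_n.$$
Since $\kappa<1$, summation of (3.9) gives
$$\sum s_nv_n=O(v_i+Z).\tag{3.12}$$
Therefore $\sum\rho_n=O(B\Lambda+Z)$. Summing (3.10), and noting that $\Psi_i+\omega_{i-1}^2=O(B^2)$, we obtain
$$\sum(\omega_{n-1}+\omega_n)^2=O\big(B(B\Lambda+Z)\big).$$
Let $0<\eta<1$. For all sufficiently large $i$ we have $\sum s_n^2\le\sum\mu_n\le\eta^2\Lambda$. The Cauchy–Schwarz inequality now gives
$$Z\le\eta\sqrt\Lambda\;O\Big(\sqrt{B(B\Lambda+Z)}\Big)+\eta^2B\Lambda\le c_2\eta(B\Lambda+Z),$$
where $c_2$ is independent of $\eta$, $i$ and $j$. If $c_2\eta\le1/2$, then $Z\le2c_2\eta B\Lambda$. This proves the claim.

**Step 6.** *Conclusion.* Let $V_n=a_n+v_n/(1-\kappa)$. By (3.2), (3.7) and (3.9),
$$V_{n+1}\le(1-\gamma_n)V_n+\gamma_nM_0+O(\zeta_n).$$
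Steps 1 and 5 show that $\{B_n\}$ is bounded, and then Step 5 says that $\{\zeta_n\}$ is negligible. By (3.9) and Lemma 2.6, $v_n\to0$. Hence $\{s_nv_n\}$ is negligible by (3.12), and $\{\|e_n\|\}$ is negligible by (3.7). ∎

**Remark 3.4.** Case (I) is a routine perturbation result, included to complete the classification. Case (II) is the new part. For $\alpha_n=1/n$ and $\bar rK<1$, it lowers the requirement on $s_n=n^{-b}/4$ from $b>1$ to $b>1/2$.

## 4. Examples and sharpness

In this section $r_n=r$ and $L=1$; other values of $L$ are obtained by scaling $g$. We write $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$.

In each example $A$ vanishes on $C$, so it is $\alpha$-ism on $C$ for every $\alpha>0$. We take $\phi(x,y)=h(y)-h(x)$ with $h:H\to\mathbb R$ convex and continuous. Then $(A_1)$–$(A_4)$ hold, and $Q_rx$ minimizes $rh+\frac12\|\cdot-x\|^2$ over $C$. The origin will minimize both $g$ and $h$ over $C$, so $0\in U\cap EP$.

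We first show that the quadratic condition cannot be weakened to $s_n^2=O(\alpha_n)$, however small $K$ is.

**Theorem 4.1.** *Let $r,K>0$, let $(B_1)$ hold, and let $\{s_n\}\subset(0,1/2)$ be nonincreasing with limit zero. Suppose that*
$$\ell:=\limsup_{n\to\infty}\frac{\sum_{j\le n}s_j^2}{\sum_{j\le n}\alpha_j}>0.$$
*Then there are data satisfying (D) in a separable Hilbert space, a starting index and a starting point in $C$ for which $\{x_n\}$ is unbounded.*

**Proof.** We discard finitely many indices and relabel the rest, so that $s_n\le1/4$ and $\alpha_n\le1/2$ for $n\ge1$. This does not change $\ell$. Put $c=\min\{1,rK/2\}$ and $\varepsilon=(c/512)^2$, and choose $k\in(0,1)$ with $2(1-k)<\varepsilon\ell$.

**Step 1.** *The data.* Let $N_1,N_2,\dots$ be independent Poisson variables on their product space $\Omega$, where $N_m$ has mean $\varepsilon m(s_m^2-s_{m+1}^2)$. The variable $Z=\sum_mN_m/m$ has mean $\varepsilon s_1^2\in(0,\infty)$. For $\tau\ge0$ we have $\mathbb E\,e^{-\tau Z}=e^{-F(\tau)}$, where
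$$F(\tau)=\varepsilon\sum_{m\ge1}(s_m^2-s_{m+1}^2)\int_0^\tau e^{-y/m}\,dy.$$
Each integral is at most $\min\{m,\tau\}$, which gives the first estimate below. Keeping only the terms with $m\ge n+1$ gives the second:
$$F(2n)\le2\varepsilon\sum_{j\le n}s_j^2,\qquad F(2n+1)-F(2n)\ge\varepsilon e^{-2}s_{n+1}^2.\tag{4.1}$$
Put $\vartheta=1-e^{-Z}\in[0,1)$, and $\psi(\xi)=\|\sqrt\vartheta\,\xi\|$ for $\xi\in L^2(\Omega)$. In $H=L^2(\Omega)\times\mathbb R$, let
$$C=\{(\xi,t):t\ge0\},\qquad g(\xi,t)=\frac{t^2}2,\qquad h(\xi,t)=\frac{(\psi(\xi)-t)_+^2}{2r},$$
$$f(\xi,t)=(k\xi,0),\qquad A(\xi,t)=-\frac cr\big(\Pi(\xi,t_-),0\big).$$
Here $\Pi(\xi,\tau)$ is the projection of $\xi$ onto the closed ball of radius $\tau$ about the origin. It is $1$-Lipschitzian in each variable, so $A$ is $K$-Lipschitzian. We start from $x_1=(\mathbf1,0)$.

**Step 2.** *The orbit.* We show by induction that $x_n=(\xi_n,-\tau_n)$, with $\xi_n>0$ almost surely and $0\le\tau_n\le\psi(\xi_n)/4$. Assuming this, we have $\psi(\xi_n)>0$ and
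$$x_n-rAx_n=\big((1+\pi_n)\xi_n,-\tau_n\big),\qquad\pi_n=\frac{c\tau_n}{\|\xi_n\|}\le1.$$
For $\nu\in[1/2,1]$ put $\xi'=(1+\pi_n)\xi_n/(1+\nu\vartheta)$. Then $\xi'\ge\xi_n/2$, so $\psi(\xi')\ge2\tau_n$. By the intermediate value theorem, we can choose $\nu$ so that
$$\nu=\frac{\psi(\xi')+\tau_n}{2\psi(\xi')}.$$
Let $t'=(\psi(\xi')-\tau_n)/2$, which lies in $[\psi(\xi')/4,\psi(\xi')/2]$. The point $u=(\xi',t')$ belongs to $C$ and satisfies $u+r\nabla h(u)=x_n-rAx_n$. Hence $u_n=u$. Since $\lambda_n\ge1$, we have $P_nu_n=(\xi',0)$, and so
$$\xi_{n+1}=\alpha_nk\xi_n+(1-\alpha_n)\xi',\qquad\tau_{n+1}=(1-\alpha_n)\sigma_nt'.$$
As $(1-\alpha_n)\xi'\le\xi_{n+1}\le2\xi'$, we conclude that
$$\frac{s_n}{16}\psi(\xi_{n+1})\le\tau_{n+1}\le\frac14\psi(\xi_{n+1}).\tag{4.2}$$
This completes the induction.

**Step 3.** *Growth.* Let $M_n=1-(1-k)\alpha_n+(1-\alpha_n)\pi_n$. The quotient $\xi_{n+1}/(M_n\xi_n)$ is a convex combination of $1$ and $(1+\nu\vartheta)^{-1}$. After division by $1-\vartheta=e^{-Z}$, both of these become nondecreasing functions of $\vartheta$ that are at least $1$. Therefore
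$$\xi_{n+1}=M_1\cdots M_n\,e^{-nZ}G_n(\vartheta),\tag{4.3}$$
with $G_n\ge1$ nondecreasing.

The variables $\vartheta$ and $G_n(\vartheta)^2$ are nonnegatively correlated under the probability measure with density proportional to $e^{-2nZ}$, by Chebyshev's inequality for monotone functions. With (4.1), this gives
$$\frac{\psi(\xi_{n+1})^2}{\|\xi_{n+1}\|^2}\ge\frac{\mathbb E[\vartheta e^{-2nZ}]}{\mathbb E[e^{-2nZ}]}=1-e^{F(2n)-F(2n+1)}\ge\frac{\varepsilon s_{n+1}^2}{16}.$$
By (4.2), $\pi_n\ge c\sqrt\varepsilon\,s_n^2/64=8\varepsilon s_n^2$ for $n\ge2$. Since $M_n\ge(1-(1-k)\alpha_n)(1+\pi_n/2)$,
$$\log M_n\ge\frac{\pi_n}4-2(1-k)\alpha_n\ge2\varepsilon s_n^2-2(1-k)\alpha_n\qquad(n\ge2).$$
Finally, (4.3) and (4.1) yield
$$\log\|\xi_{n+1}\|\ge\sum_{j\le n}\log M_j-\frac{F(2n)}2\ge\varepsilon\sum_{j\le n}s_j^2-2(1-k)\sum_{j\le n}\alpha_j-O(1).$$
By the choice of $k$, the right side is unbounded above. ∎

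Next we show that the constant $1$ in condition (II) is best possible.

**Theorem 4.2.** *Let $r,K>0$ with $rK>1$, let $(B_1)$ hold, and let $\{s_n\}\subset(0,1/2)$ be nonincreasing with limit zero. Suppose that $\liminf s_n/\alpha_n>0$. Then there are data satisfying (D) in $\mathbb R^3$, a starting index $n_0$ and a point $x_{n_0}\in C$ such that $\operatorname{dist}(x_n,U)\ge1$ for all $n\ge n_0$.*

**Proof.** Choose $\varepsilon\in(0,1/4)$ with $(1+\varepsilon^2)\big((1+4\varepsilon)^2+\varepsilon^2\big)\le(rK)^2$. Put $\theta=\varepsilon^2/24$ and $M=\varepsilon/(2\theta^2)$. Then choose $k\in(0,1)$ and $n_0$ so that
$$\alpha_n,s_n\le\theta^2/2,\qquad(1-k)\alpha_n\le\varepsilon s_n/2\qquad(n\ge n_0).$$
Write $x=(\xi,t,w)$, and define
$$C=\{t\ge0,\ |\xi|\le1+\varepsilon t\},\qquad W=\{t\ge\theta w\},$$
$$g(x)=\frac{\xi^2}2+t,\qquad h(x)=\frac{\operatorname{dist}(x,W)}r,\qquad f(x)=(-kP_{[-1,1]}\xi,0,0),$$
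$$Ax=-\frac1r\big(|\xi|-1-\varepsilon t_+\big)_+\big((1+4\varepsilon)\operatorname{sgn}\xi,\ 0,\ \varepsilon\big).$$
The operator $A$ is continuous and piecewise affine, and it is $K$-Lipschitzian by the choice of $\varepsilon$. Also $U=\{\xi=t=0\}$. If $\operatorname{dist}(x,W)\le1$ and $P_Wx\in C$, then $Q_rx=P_Wx$.

Start from $x_{n_0}=(1+\varepsilon\theta,\theta,1)\in C\cap W$, so that $u_{n_0}=x_{n_0}$. We prove by induction that
$$u_n=\big(\pm(1+d),\theta w,w\big),\qquad4(1+\varepsilon)s_n\le d\le1,\qquad Ms_n\le w\le1,\tag{4.4}$$
and that the first coordinate of $x_n$ has the same sign and modulus at least $1$. This holds for $n=n_0$. Assume it for $n$; by symmetry, take the sign $+$.

Since $(1-4s_n)(1+d)\ge1$,
$$u_n-\lambda_n\nabla g(u_n)=\big(-(1+d_0),\ \theta w-\lambda_n,\ w\big)\quad\text{with }0\le d_0\le1.$$
As $\varepsilon d_0+\theta w\le1\le\lambda_n$, the projection of this point onto $C$ is $(-1,0,w)$. Moreover, $f(x_n)=(-k,0,0)$. Hence
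$$x_{n+1}=\big(-(1+d_1),\ -(1-\alpha_n)\sigma_n\theta w,\ (1-\alpha_n)w\big),$$
where
$$d_1=(1-\alpha_n)\sigma_n(2+d)-(1-k)\alpha_n\in[(2-\varepsilon)s_n,\ 4s_n].$$
We have $-rAx_{n+1}=d_1(-(1+4\varepsilon),0,\varepsilon)$. The point $x_{n+1}-rAx_{n+1}$ lies outside $W$, at distance at most $3\theta<1$. Its projection onto $W$ is $(-(1+d'),\theta w',w')$, with
$$d'=(2+4\varepsilon)d_1,\qquad w'=\frac{(1-\alpha_n)(1-\sigma_n\theta^2)w+\varepsilon d_1}{1+\theta^2}.$$
The bounds on $d_1$ and $w$ give $4(1+\varepsilon)s_n\le d'\le12s_n\le1$ and
$$Ms_n=\frac{(1-\theta^2)M+\varepsilon}{1+\theta^2}\,s_n\le w'\le\frac{1+4\varepsilon s_n}{1+\theta^2}\le1.$$
Since $\varepsilon\theta M=12$, we get $d'\le\varepsilon\theta w'$. So the projected point lies in $C$ and equals $u_{n+1}$. As $s_{n+1}\le s_n$, (4.4) holds for $n+1$, and the induction is complete. ∎

For power sequences, the exponent in Theorem 4.1 is already critical in dimension three, with a constant $f$.

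**Example 4.3.** Let $r,K>0$, $\alpha_n=n^{-a}$ and $s_n=n^{-b}/4$, where $0<2b<a\le1$. Choose an integer $m\ge2$ with $b+am/(2m-1)<a$, and put $\psi(\xi)=\xi_+^m/m$. For $x=(\xi,t,w)\in\mathbb R^3$, let
$$C=\{t\ge0\},\qquad g(x)=\frac{t^2}2,\qquad h(x)=\frac{(\psi(\xi)-t)_+^2}{2r},\qquad Ax=(0,0,-Kt_-),$$
and let $f\equiv(1,0,0)$. Put $\beta_n=(\alpha_n/2)^{1/(2m-1)}$. Start from $(1,0,0)$ at an index beyond which $\sigma_n\le1/4$ and $\beta_n\le1/2$. We claim that $x_n=(\xi_n,-\tau_n,w_n)$ satisfies
$$\beta_n/2\le\xi_n\le1,\qquad0\le\tau_n\le\psi(\xi_n)/8.$$

Assume this for $n$. Let $\xi'\in(0,\xi_n)$ solve $\xi'+\frac12(\psi(\xi')+\tau_n)\psi'(\xi')=\xi_n$. Then $\xi_n-\xi'\le\xi_n^{2m-1}/m$, so $\xi'\ge\xi_n/2$ and $\psi(\xi')\ge\psi(\xi_n)/4$. Hence
$$t'=\tfrac12(\psi(\xi')-\tau_n)\in[\psi(\xi_n)/16,\ \psi(\xi')/2].$$
The optimality condition for $Q_r$ gives $u_n=(\xi',t',w_n+rK\tau_n)$. Therefore
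$$\xi_{n+1}=\alpha_n+(1-\alpha_n)\xi',\qquad\tau_{n+1}=(1-\alpha_n)\sigma_nt',\qquad w_{n+1}=(1-\alpha_n)(w_n+rK\tau_n).$$
The upper bounds persist because $\xi'\le\xi_{n+1}\le1$. If $\xi_n\ge\beta_n$, then $\xi_{n+1}\ge\beta_n/2$. Otherwise $\xi_{n+1}-\xi_n\ge\alpha_n/2-\beta_n^{2m-1}=0$. Since $\{\beta_n\}$ decreases, the claim follows.

Thus $\tau_{n+1}$ is at least a positive constant times $s_n\alpha_n^{m/(2m-1)}$, and $\tau_n/\alpha_n\to\infty$. As $\sum\alpha_n=\infty$, the recursion for $w_n$ gives $w_n\to\infty$. After relabelling the indices, the parameters of this example meet all the conditions of [12, Theorem 3.3].

We can now answer the question of the introduction. Fix $\alpha,K,L>0$ and $r\in(0,2\alpha)$. Call the pair $(\{\alpha_n\},\{s_n\})$ *admissible* if (1.2), with $r_n=r$, converges strongly to $q$ for all data satisfying (D) with these constants, in every real Hilbert space, from every starting index and every starting point in $C$.

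**Corollary 4.4.** *Assume $(B_1)$–$(B_3)$ with $r_n=r$ and $\alpha_n>0$. Suppose that $\{s_n\}$ is nonincreasing and that $s_n/\alpha_n$ and $s_n^2/\alpha_n$ have limits in $[0,\infty]$.*

(a) *If $rK<1$, the pair is admissible if and only if $s_n^2/\alpha_n\to0$.*

(b) *If $rK>1$, the pair is admissible if and only if $s_n/\alpha_n\to0$.*

**Proof.** Sufficiency follows from Theorem 3.3. If $s_n^2/\alpha_n$ has a nonzero limit, then $\ell>0$ because $\sum\alpha_n=\infty$, and Theorem 4.1 applies. Necessity in (b) is Theorem 4.2. ∎

**Remark 4.5.** An operator that is $\alpha$-ism on $C$ is $1/\alpha$-Lipschitzian there. If $A$ has this same constant on $H$, the transition occurs at $r=\alpha$, the midpoint of the range $(0,2\alpha)$ used in [12]. When $rK=1$, under the other hypotheses of Corollary 4.4, the condition $s_n/\alpha_n\to0$ is sufficient and $s_n^2/\alpha_n\to0$ is necessary. We do not know the exact condition in that case.
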